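# Double Robustness Is Optimal for Meta-learners of Heterogeneous Effects in Difference-in-Differences

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-learner adjusts for confounding once and then serves any choice of effect modifiers and any second-stage model. We determine what this modularity costs for the conditional average treatment effect on the treated (CATT) under conditional parallel trends. Recent work shows that estimators which know their target can beat the doubly robust product rate. We prove that, with high-dimensional covariates, meta-learners cannot, even if both stages are arbitrary algorithms and the second may revisit some of the raw covariates. We also obtain the minimax rate, up to constants, for every amount of advance knowledge about the target. Our second result is a complete class theorem that holds in any dimension. Every rule for constructing pseudo-outcomes for the squared loss is matched, up to constants, by the doubly robust rule with a suitable estimate of the untreated trend. As an application, without a propensity model and with an $\ell_1$-bounded trend in $M$ features, pseudo-outcomes achieve the parametric rate exactly when $M=O(n)$. An estimator that knows its target loses at most a factor $\log M$ in mean squared error.

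## 1. Introduction

Difference-in-Differences (DiD) studies often need many covariates $W$ to make parallel trends credible, while effect heterogeneity is of interest only along a few covariates $X\subset W$. Meta-learners keep these two tasks apart (Künzel et al., 2019; Nie & Wager, 2021; Kennedy, 2023; Foster & Syrgkanis, 2023). A first stage turns the confounders into one or two numbers per unit. The analyst then chooses $X$ and a model, and learns the effect from those numbers. Lan, Chang, Dillon and Syrgkanis (2025) constructed such a learner for the CATT. Their doubly robust (DR) pseudo-outcome serves every subset $X$, and its bias is a product of the errors in the untreated trend and in the propensity.

Is there a better meta-learner? For average effects, the product rate is optimal when nothing is known about the nuisances except the accuracy of two pilot estimates (Balakrishnan et al., 2023; Jin & Syrgkanis, 2024). It is not optimal when the nuisances lie in known classes. Suppose these have log-cardinalities $H_g$ and $H_\pi$. The product rate is then $\sqrt{H_gH_\pi}/n$. Gu et al. (2026) and Gu (2026) reduce it to $\min(H_g,H_\pi)/n$ for scalar targets, and Hu & Simchi-Levi (2026) complete the minimax theory for the partial linear model. Under smoothness, heterogeneous effects can also be learned faster than the product rate (Kennedy et al., 2024). These estimators are built for a target fixed in advance, so they leave open whether a generic first stage can be improved in the same way.

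We show that it cannot. Suppose the first stage knows only that the analyst will ask one of $e^K$ questions, and put $H=\min(H_g,H_\pi)$. Theorem 3.3 shows that the minimax nuisance error of a meta-learner is of order

$$
\frac1n\sqrt{\min\{H_gH_\pi,\;H(H+K)\}}.
$$

The case $K=0$ is the rate $H/n$ of the works above. For large $K$ it is exactly the product rate, and the pseudo-outcomes of Lan et al. attain it. In between, ignorance about the question costs as much as complexity in the harder nuisance. The lower bound assumes nothing about the form of either stage and limits only the information passed between them.

Theorem 3.3 is a worst-case statement about high-dimensional problems. Theorem 4.2 complements it for each control distribution, in any dimension. From an arbitrary rule for pseudo-outcomes we extract a trend estimator, by running the rule on placebo data. The DR rule with this estimator is as good as the original rule, up to constants. The search for the best pseudo-outcome therefore reduces to a bias–variance problem for ordinary regression. Section 5 solves that problem, up to a logarithm, for $\ell_1$-bounded trends.

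The question of one estimator serving many functionals goes back to the plug-in property of Bickel & Ritov (2003); see also Kim et al. (2022). Undersmoothing is known to help DR estimators (Newey & Robins, 2018; McGrath & Mukherjee, 2022; McClean et al., 2024). Theorem 4.2 is a converse: given the propensity fit, no other change to the pseudo-outcome improves the rate beyond the best choice of trend estimator. Its setting resembles the hybrid models of Bonvini et al. (2024). In distributed estimation (Braverman et al., 2016) the sample is split among machines, whereas our first stage sees the whole sample and lacks only the question.

Our first lower bound uses the presampling method from cryptography and communication complexity (Unruh, 2007; Göös et al., 2016; Coretti et al., 2018). The second starts from random-sign perturbations as in Robins & Ritov (1997) and Robins et al. (2009). The upper bounds for small $K$ adapt covariate balancing (Zubizarreta, 2015; Athey et al., 2018; Gu et al., 2026) and the cross-sample construction of Wang & Shah (2024) and Gu (2026).

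## 2. Problem Statement

We observe $n$ i.i.d. units over two periods. A unit has covariates $W$, outcomes $Y_0,Y_1$, and an indicator $D$ of treatment in period 1. Write $Y=Y_1-Y_0$ and $O=(W,D,Y)$, and assume $|Y|\le1$. For $X\subset W$, the CATT is

$$\theta_0(X)=\mathbb E[Y_1(1)-Y_1(0)\mid D=1,X].$$

Sample averages are denoted by $\mathbb E_n$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

### 2.1. Assumptions and Identification

**Assumption 2.1 (Conditional Parallel Trends and No Anticipation).** The mean $\mathbb E[Y_1(0)-Y_0(0)\mid D,W]$ does not depend on $D$, and $Y_0=Y_0(0)$.

Let $g_0(W)=\mathbb E[Y\mid D=0,W]$ be the untreated trend and $\pi_0(W)=\mathbb P(D=1\mid W)$ the propensity, which is bounded away from 0 and 1 in all our models. As in Lan et al. (2025),

$$\theta_0(X)=\mathbb E[Y-g_0(W)\mid D=1,X].$$

Every such law of $O$ is compatible with Assumption 2.1: take $Y_0=0$, and $Y_1(0)=g_0(W)$ for treated units. We therefore work with laws of $O$.

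Given fitted nuisances $\hat g$ and $\hat\pi$, the pseudo-outcome and loss of Lan et al. are

$$
\widehat Y=\frac{D-\hat\pi(W)}{1-\hat\pi(W)}\,\big(Y-\hat g(W)\big),
\qquad
\mathcal L_n(\theta)=\mathbb E_n\big[D\,\theta(X)^2-2\widehat Y\theta(X)\big].
\tag{1}
$$

The feature that matters here is that $\widehat Y$ depends on neither $X$ nor the model for $\theta$.

## 3. Minimax Rates for Meta-learners

In this section $W\in\{-1,1\}^p$. Let $\mathcal G$ be a class of at most $e^{H_g}$ functions with values in $[-1,1]$. Let $\Pi$ be a class of at most $e^{H_\pi}$ functions with values in $[1/4,3/4]$.

**Definition 3.1 (Queries).** A *query* $(X,\Theta)$ consists of a subset $X$ of the covariates and a class $\Theta$ of at most $e^{H_\Theta}$ functions of $X$ with values in $[-2,2]$. A law is *compatible* with the query if $g_0\in\mathcal G$, $\pi_0\in\Pi$ and $\theta_0\in\Theta$. A *menu* $\mathcal M$ is a set of at most $e^K$ queries.

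**Definition 3.2 (Meta-learner).** A *$(B,r)$-meta-learner* has two stages.

1. The first stage sees the whole sample and outputs a summary of $B$ bits.
2. The second stage receives the summary, a query $(X,\Theta)\in\mathcal M$, and $(X_i,D_i,Y_i)_{i\le n}$. It may read up to $r$ further columns of the $n\times p$ covariate matrix, chosen adaptively. It outputs a function $\hat\theta$ of $X$.

Both stages know $\mathcal G$, $\Pi$ and $\mathcal M$. They may share randomness and have unlimited computing power.

Up to rounding, the learner (1) has $B=O(n\log n)$ and $r=0$. So does any method that passes a bounded number of fitted values or weights per unit, whatever loss it then uses. Taking $r>0$ also permits a new round of confounder selection after the query is known.

Define the minimax risk

$$
\mathfrak R=\sup_{\mathcal G,\Pi,\mathcal M}\ \inf_{(B,r)\text{-meta-learners}}\ \sup_{(X,\Theta)\in\mathcal M}\ \sup_{P\text{ compatible}}\ \mathbb E\,\|\hat\theta-\theta_0\|_{L_1(P(\cdot\mid D=1))}.
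$$

The $L_1$ error bounds the regret, among the treated, of the policy that treats when $\hat\theta>0$. A lower bound for it also applies to the $L_2$ error.

**Theorem 3.3 (Meta-learning Rates).** *Fix $\gamma\in(0,1)$ and let $n\ge n_\gamma$. Let $2\log p\le H_g,H_\pi\le n$, $\ 1\le H_\Theta\le n$ and $K\ge0$, and put $H=\min(H_g,H_\pi)$. If*

$$
B\ge n\log_2(25n)\qquad\text{and}\qquad B\,(r+H)\le p^{1-\gamma},
$$

*then, up to factors depending only on $\gamma$,*

$$
\mathfrak R\ \asymp\ \sqrt{\frac{H_\Theta}{n}}+\frac1n\sqrt{\min\{H_gH_\pi,\ H(H+K)\}}.
\tag{2}
$$

*The upper bound holds with $r=0$, for any covariate space, and without the conditions involving $p$. When $K\ge\max(H_g,H_\pi)$, it is attained by the pseudo-outcomes (1), with least-squares nuisances and a minimum-distance second stage.*

An estimator that is told the query in advance attains (2) with $K=0$. The price of modularity can therefore be polynomial.

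**Example 3.4.** Let $p=n^2$, $H_g=\sqrt n$, $H_\pi=K=n$ and $H_\Theta=1$. Knowing the query gives error $O(n^{-1/2})$. Every meta-learner with $B\le n\log^{10}n$ and $r\le\sqrt n$ has worst-case error of order at least $n^{-1/4}$.

**Remark 3.5 (The hard instances).** In the construction for the second term of (2), the control covariates are uniform and $\Theta$ has two elements. The trend and the treatment odds each involve a single monomial. The proof applies if the first stage is told $X$ but not $\Theta$. It also applies if the first stage is told that the effect is a multiple of the product of the coordinates of $X$, but is not told $X$. Some upper limit on $B$ is necessary, since $np$ bits suffice to forward all covariates.

**Remark 3.6 (Approximation errors).** The hard classes lie uniformly within $\sqrt{H_g/n}$ and $\sqrt{H_\pi/n}$ of the constants $0$ and $1/2$. Each of these two quantities can thus be read either as a stochastic error $s$ or as the approximation error $a$ of a one-element class. For large menus, all four terms of the usual bound $(a_g+s_g)(a_\pi+s_\pi)$ are therefore necessary. This includes the mixed terms that Gu (2026) improves on for a known target.

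The idea of the lower bound is as follows. Both nuisances depend on a hidden set of confounders. One of them is also multiplied by a function of $X$, and this factor conceals the confounders from the first stage. The query reveals the factor. By then the second stage can no longer search through all the covariates.

## 4. A Complete Class Theorem for Pseudo-Outcomes

We now let $W$ take values in any standard Borel space and drop the limit on bits. We keep the loss $\mathcal L_n$ and allow arbitrary pseudo-outcomes.

**Definition 4.1 (Pseudo-Outcome Rule).** A *pseudo-outcome rule* $\mathcal A$ is any measurable map from $(O_1,\dots,O_n)$ to $(\widehat Y_1,\dots,\widehat Y_n)\in\mathbb R^n$.

This covers imputation, matching, weighting, cross-fitting and higher-order corrections, provided they do not depend on the query.

Fix a propensity fit $\hat\pi$ with values in $[1/4,3/4]$, its odds $\hat o=\hat\pi/(1-\hat\pi)$, and an accuracy $\eta\in(0,1/2]$. Let $P_0$ be a law of $(W,Y)$ given $D=0$, with expectation $\mathbb E_0$. Let $\mathcal N(P_0)$ consist of all laws of $O$ with control law $P_0$ and

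$$\frac{\pi_0}{1-\pi_0}=\hat o\,(1+\eta v)\quad\text{for some function } v \text{ with } |v|\le1.$$

The choice $\hat\pi\equiv1/2$, $\eta=1/2$ imposes overlap and no propensity model.

For a linear model $\theta=\beta^\top h$, the pseudo-outcomes enter $\mathcal L_n$ only through $\mathbb E_n[\widehat Yh]$. This vector estimates

$$\psi_P(h)=\mathbb E[D\,h(W)(Y-g_0(W))],$$

which equals $\mathbb E[Dh\theta_0]$ when $h$ is a function of $X$. Let $\mathcal H_d$ be the set of bounded $\mathbb R^d$-valued functions $h$ with $\mathbb E_0[hh^\top]\preceq I$. The risk of a rule over all $d$-dimensional second stages is

$$
R_d(\mathcal A;P_0)=\sup_{P\in\mathcal N(P_0)}\ \sup_{h\in\mathcal H_d}\ \mathbb E\big\|\mathbb E_n[\widehat Yh]-\psi_P(h)\big\|^2 .
$$

A *trend estimator* is a possibly randomized function $\hat g$ computed from an independent sample of $12n$ controls. Write $\mathrm{DR}(\hat g)$ for the rule (1) that uses it, and define

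$$
\Psi_d(\hat g;P_0)=\sup_{h\in\mathcal H_d}\mathbb E\Big[\eta^2\big\|\mathbb E_0[h(\hat g-g_0)]\big\|^2+\frac1n\,\mathbb E_0\big[\|h\|^2(\hat g-g_0)^2\big]\Big].
$$

The outer expectation is over $\hat g$.

**Theorem 4.2 (Completeness of the DR Rule).**

1. *Every trend estimator satisfies $R_d(\mathrm{DR}(\hat g);P_0)\lesssim d/n+\Psi_d(\hat g;P_0)$.*
2. *For every pseudo-outcome rule $\mathcal A$ there is a trend estimator $\hat g_{\mathcal A}$, depending only on $\mathcal A$ and $\hat\pi$, with the following property. For every $d$ and every $P_0$ under which $W$ has no atoms, $\Psi_d(\hat g_{\mathcal A};P_0)\lesssim d/n+R_d(\mathcal A;P_0)$.*

*Consequently, simultaneously for all such $d$ and $P_0$,*

$$R_d(\mathrm{DR}(\hat g_{\mathcal A});P_0)\ \lesssim\ \frac dn+R_d(\mathcal A;P_0).$$

The term $d/n$ is the oracle rate, and the comparison costs a constant factor in sample size. Since it holds for each $P_0$, it holds in the minimax sense over any model for the trend.

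The estimator $\hat g_{\mathcal A}$ is explicit. Relabel some controls as treated, set their outcomes to zero, and insert one more such unit at $w$. Then $\hat g_{\mathcal A}(w)$ is minus the pseudo-outcome that $\mathcal A$ gives to that unit, averaged over subsamples.

**Remark 4.3 (How to tune the trend).** With norms in $L_2(P_0)$,

$$
\Psi_d(\hat g;P_0)\ \ge\ \max\Big\{\eta^2\|\mathbb E\hat g-g_0\|^2,\ \frac dn\,\mathbb E\|\hat g-g_0\|^2\Big\}.
\tag{3}
$$

For the first term, use Jensen's inequality and let one coordinate of $h$ approach the normalized bias. For the second, let $h$ list the normalized indicators of $d$ cells of equal mass. Thus the second stage averages away variance in $\hat g$, but only a better propensity fit reduces the effect of its bias.

## 5. Application to $\ell_1$-Bounded Trends

Fix an atomless law for the control covariates. Let $f_1,\dots,f_M$ be orthonormal features with values in $\{-1,1\}$. These could be interactions of a small number of independent signs, so $W$ need not have high dimension. Let $\mathcal P$ consist of all control laws with this covariate law and with $g_0=\sum_k\beta_kf_k$, $\|\beta\|_1\le1$.

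**Corollary 5.1.**

1. *Every pseudo-outcome rule satisfies*
$$\frac dn+\sup_{P_0\in\mathcal P}R_d(\mathcal A;P_0)\gtrsim\min\Big\{\frac{dM}{n^2},\ \frac{\eta^2}{\sqrt n}\Big\}.$$
2. *Some trend estimator satisfies*
$$\sup_{P_0\in\mathcal P}R_d(\mathrm{DR}(\hat g);P_0)\lesssim\frac dn+\min\Big\{\frac{dM}{n^2},\ \eta^2\sqrt{\frac{\log(2M)}n}\Big\}.$$
3. *An estimator that is given $h$ can estimate $\psi_P(h)$ with mean squared error $O(d\log(2M)/n)$, uniformly over the same laws and functions $h$.*

Part 3 is the familiar balancing bound and is included for comparison.

Take $d$ and $\eta$ fixed. Pseudo-outcomes then achieve mean squared error $O(1/n)$ if and only if $M=O(n)$. For $M\ge n^{3/2}$ none does better than order $n^{-1/2}$. For $n\ll M\ll n^{3/2}$ the optimal rate is $M/n^2$. The proof shows that the DR rule reaches it with a trend estimator whose own mean squared error is as large as $M/n$, and so diverges.

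## Impact Statement

The results are theoretical. They support the standard DR pseudo-outcome when one adjustment must serve many later analyses, and they quantify the gain from specifying those analyses in advance. They assume parallel trends and overlap, and we make no claim that the estimators in the proofs are computationally efficient.

## Appendix A. Proofs

We use the following consequence of Hoeffding's inequality. Let $\xi_1,\dots,\xi_N$ be independent, centered and bounded by a universal constant, and let $\mathcal V\subset\mathbb R^N$ be finite. With $\|v\|_N^2=\mathbb E_N[v^2]$ and $0/0=0$,

$$
\mathbb E\max_{v\in\mathcal V}\frac{(\mathbb E_N[v\xi])^2}{\|v\|_N^2}\lesssim\frac{\log(2|\mathcal V|)}N .
\tag{4}
$$

### A.1. Lower Bound in Theorem 3.3

We first state the presampling lemma in the form we need. The argument is that of Göös et al. (2016) and Coretti et al. (2018).

**Lemma A.1.** *Under $Q$, let $\mathbf Z$ have $q$ independent columns, each uniform on a finite set. Fix a function of $\mathbf Z$ with at most $2^B$ values, and let $t,\lambda>0$. The sample space can be partitioned into cells and a remainder of probability at most $2^{-t}$ so that each cell $E$ has the following properties. The function is constant on $E$. A set $F$ of at most $(B+t)/\lambda$ columns is constant on $E$. For all $I\subset F^c$ and all $z$,*

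$$Q(\mathbf Z_I=z\mid E)\le2^{\lambda|I|}\,Q(\mathbf Z_I=z).$$

*Proof.* Work within one level set of the function, and let $E'$ be the part not yet assigned to a cell. If $Q(E')\le2^{-B-t}$, put $E'$ in the remainder. Otherwise choose $(F,z_F)$, with $|F|$ as large as possible, such that

$$Q(\mathbf Z_F=z_F\mid E')\ge2^{\lambda|F|}Q(\mathbf Z_F=z_F).$$

The empty set qualifies. Make $E=E'\cap\{\mathbf Z_F=z_F\}$ a cell and repeat. The display gives $2^{\lambda|F|}\le1/Q(E')\le2^{B+t}$. If the last property failed for some $I$, then $F\cup I$ would contradict maximality. ∎

**Step 1: the construction.** Put $\bar H=\max(H_g,H_\pi)$ and

$$\kappa=\frac\gamma{16},\qquad s=\Big\lfloor\frac H{2\log p}\Big\rfloor,\qquad k=\lfloor\min(K,\bar H/2)\rfloor,\qquad q=p-k.$$

Then $H/4\le s\log p\le H/2$. Since $p\ge B\ge n$, we have $q\ge p/2$, and both $p$ and $H$ are large when $n_\gamma$ is large.

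Write $W=(Z,V)\in\{\pm1\}^q\times\{\pm1\}^k$. Let $\chi_A$ denote the product of the coordinates in $A$. The parameters are a sign $\sigma$, an $s$-element set $A\subset[q]$, and a set $S\subset[k]$. Consider the two pairs

$$\Big(\chi_A(Z),\ \sqrt{\kappa H/n}\Big)\qquad\text{and}\qquad\Big(\chi_A(Z)\chi_S(V),\ \sqrt{\kappa(H+k)/n}\Big).$$

If $H_g\le H_\pi$, call them $(\phi_0,\epsilon_0)$ and $(\phi_1,\epsilon_1)$ in this order. Otherwise use the opposite order. Both amplitudes are at most $1/2$.

Let $Q$ be the law under which $W$, $D\in\{0,1\}$ and $Y\in\{\pm1\}$ are independent and uniform. Define $P_{\sigma,A,S}$ by its density with respect to $Q$,

$$\ell_{\sigma,A,S}=1+(1-D)\,\sigma\epsilon_0Y\phi_0(W)+D\,\epsilon_1\phi_1(W).$$

Among the treated, $Y$ has mean zero given $W$, and $V$ is uniform. Since $\phi_0\phi_1=\chi_S(V)$,

$$g_0=\sigma\epsilon_0\phi_0,\qquad\pi_0=\frac{1+\epsilon_1\phi_1}{2+\epsilon_1\phi_1}\in\Big[\frac13,\frac35\Big],\qquad\theta_0(V)=-\sigma\epsilon_0\epsilon_1\chi_S(V).$$

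Let $\mathcal G$ and $\Pi$ collect these functions over all parameters. The class built from the first pair has at most $2p^s\le e^H$ elements. The other has at most $2^{k+1}p^s\le2e^{0.85\bar H}\le e^{\bar H}$. The menu consists of the $2^k\le e^K$ queries with $X=V$ and $\Theta_S=\{\pm\epsilon_0\epsilon_1\chi_S\}$. Taking $X=V_S$ instead gives the same CATT and less information to the second stage, which justifies Remark 3.5.

Draw $\sigma,A,S$ independently and uniformly, and pose query $S$. Fix a meta-learner and its shared randomness. Let $\hat\sigma$ be the sign whose CATT is closest to $\hat\theta$ in $L_1$. We will show that

$$\mathbb P(\hat\sigma=\sigma)\le0.7.\tag{5}$$

We also write $Q$ for the $n$-fold product law. The likelihood ratio of the sample is $L_{\sigma,A,S}=\prod_i\ell_{\sigma,A,S}(O_i)\le2^n$.

**Step 2: the summary fixes few columns.** For each value of $U=(V_i,D_i,Y_i)_{i\le n}$, apply Lemma A.1 to the summary, as a function of the $n\times q$ matrix $\mathbf Z$. Take $t=n+5$ and $\lambda=1/(4(r+s))$. Since $L\le2^n$, the remainder has probability at most $1/32$ under every $P_{\sigma,A,S}$.

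Let $F$ be the fixed set of the cell containing the sample, with $F=\emptyset$ on the remainder. It is a function of the sample alone, and

$$|F|+r\le4(B+n+5)(r+s)+r\le9p^{1-\gamma}.$$

For any fixed set $I$ of at most $9p^{1-\gamma}$ columns, a uniformly random $A$ satisfies

$$\mathbb P(A\subset I)\le(|I|/q)^s\le(18p^{-\gamma})^s\le p^{-\gamma s/2}\le e^{-2\kappa H}.\tag{6}$$

**Step 3: the first stage cannot locate $A$.** Direct calculation gives

$$\mathbb E_Q[\ell_{\sigma,A,S}\,\ell_{\sigma,A,S'}]=1+\frac{\kappa H}{2n}+\frac{\kappa(H+k)}{2n}\mathbf 1\{S=S'\}.$$

Hence $\bar L_{\sigma,A}=2^{-k}\sum_SL_{\sigma,A,S}$ satisfies

$$\mathbb E_Q\bar L_{\sigma,A}^2\le e^{\kappa H/2}\big(1+2^{-k}e^{\kappa(H+k)/2}\big)\le2e^{\kappa H}.$$

Because $F$ is computed without $S$, we may average over $S$ first. The Cauchy–Schwarz inequality and (6) then give

$$\mathbb P(A\subset F)=\mathbb E_{\sigma,A}\mathbb E_Q\big[\bar L_{\sigma,A}\mathbf 1\{A\subset F\}\big]\le\sqrt2\,e^{-\kappa H/2}.\tag{7}$$

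**Step 4: the second stage cannot locate $A$ either.** Fix $S$, $U$ and a cell $E$. The summary is then fixed, so the second stage is a decision tree that reads at most $r$ columns of $\mathbf Z$. This tree does not depend on $A$ or $\sigma$.

Fix $A\not\subset F$ and put

$$\Phi=\frac12\sum_\sigma L_{\sigma,A,S}\,\mathbf 1\{\hat\sigma=\sigma\}.$$

Given $A$ and $S$, the probability of observing $(U,E)$ and answering correctly is $Q(U,E)\,\mathbb E_Q[\Phi\mid U,E]$.

Let $Q_F$ be the law that sets the columns in $F$ to their values on $E$ and leaves the others independent and uniform. The function $\Phi\ge0$ is computed by a decision tree that reads at most $r+s$ columns. Applying Lemma A.1 to each of its leaves gives

$$\mathbb E_Q[\Phi\mid U,E]\le2^{1/4}\,\mathbb E_{Q_F}\Phi.$$

Under $Q_F$, run the second stage, and interrupt it if it is about to read the last unread column of $A\setminus F$. When it finishes or is interrupted, some column $j\in A\setminus F$ is still unread. Given the transcript and all other columns, column $j$ is uniform. Each $\ell_{\sigma,A,S}(O_i)-1$ is an odd function of $Z_{ij}$. So $L_{\sigma,A,S}$ has conditional mean one given the transcript, for both signs $\sigma$.

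If the run finishes, $\hat\sigma$ is determined by the transcript, and $\Phi$ has conditional mean $1/2$. If it is interrupted, the conditional mean is at most $1$. Interruption implies $A\subset F\cup F'$, where $F'$ is the set of columns read in an uninterrupted run. Therefore

$$\mathbb E_{Q_F}\Phi\le\tfrac12+\tfrac12\,Q_F(A\subset F\cup F').$$

The law of $F'$ under $Q_F$ does not depend on $A$, so (6) bounds the average over $A$ of the last probability. Now sum over $S$, $U$ and $E$, and add the remainder and (7):

$$\mathbb P(\hat\sigma=\sigma)\le\frac1{32}+\sqrt2\,e^{-\kappa H/2}+2^{-3/4}\big(1+e^{-2\kappa H}\big).$$

Since $1/32+2^{-3/4}<0.63$, this proves (5) for large $n_\gamma$.

**Step 5: conclusion.** The two elements of $\Theta_S$ are at $L_1$ distance $2\epsilon_0\epsilon_1$. By (5),

$$\mathfrak R\ge0.3\,\epsilon_0\epsilon_1=\frac{0.3\,\kappa}n\sqrt{H(H+k)}.$$

Since $H+k\ge\frac12\min(\bar H,H+K)$ and $H\bar H=H_gH_\pi$, this gives the second term of (2).

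The first term is the usual regression bound. Take $W$ uniform, $Y\in\{\pm1\}$, $\mathcal G=\{0\}$ and $\Pi=\{1/2\}$. Let $J$ be the largest power of two not exceeding $H_\Theta$, and let $X$ consist of $\log_2J$ coordinates. Let $\Theta$ contain the $2^J$ functions of $X$ with values $\pm\frac14\sqrt{J/n}$. Changing one value changes the law of the sample by Kullback–Leibler divergence at most $1/7$. Assouad's lemma gives risk $\gtrsim\sqrt{J/n}$ for every estimator. The definition of $\mathfrak R$ takes a supremum over instances, so both lower bounds apply. ∎

### A.2. Upper Bound in Theorem 3.3

Split the sample into three parts of size $N=\lfloor n/3\rfloor$. On the first, fit $\hat\pi\in\Pi$ by least squares, and fit $\hat g\in\mathcal G$ by least squares on the controls. The standard bound for finite classes, from Bernstein's inequality and a union bound, together with overlap gives

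$$\mathbb E\|\hat g-g_0\|_{L_2(P)}^2\lesssim H_g/n,\qquad\mathbb E\|\hat\pi-\pi_0\|_{L_2(P)}^2\lesssim H_\pi/n.\tag{8}$$

Write $\mathbb E'_N$ for averages over the second part and $\mathbb E_N$ for averages over the third. On the third part, the first stage outputs

$$\widehat Y_i=\rho_i(Y_i-m_i),\qquad\rho_i=D_i-(1-D_i)o_i.$$

The numbers $o_i\in[1/3,3]$ and $m_i\in[-3,3]$ are chosen below, without using the outcomes of the third part. As $|\widehat Y_i|\le12$, rounding to multiples of $1/n$ fits the summary into $B$ bits. It adds $O(1/n)$ to the bounds below, and we omit it.

**The second stage.** We use the minimum-distance method of Yatracos (1985). Let $\mathcal S_\Theta=\{\operatorname{sgn}(\theta-\theta'):\theta,\theta'\in\Theta\}$. Let $\hat\theta$ minimize

$$\Delta(\theta)=\max_{h\in\mathcal S_\Theta}\big|\mathbb E_N[h(\widehat Y-D\theta)]\big|$$

over $\Theta$. Taking $h=\operatorname{sgn}(\hat\theta-\theta_0)$ shows that $\mathbb E_N[D|\hat\theta-\theta_0|]\le2\Delta(\theta_0)$. By Hoeffding's inequality and a union bound over $\Theta$, passing to the population $L_1$ norm costs $O(\sqrt{H_\Theta/n})$ in expectation. Next,

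$$\widehat Y-D\theta_0=D(Y-g_0-\theta_0)-(1-D)\,o\,(Y-g_0)+\rho\,(g_0-m).$$

The first term is centered given the $(X_i,D_i)$. The second is centered given the first two parts and all the $(W_i,D_i)$. By (4), the risk is therefore

$$\lesssim\sqrt{H_\Theta/n}+\mathbb E\,\mathrm{Rem},\qquad\mathrm{Rem}=\max_{h\in\mathcal S_\Theta}\big|\mathbb E_N[h\rho(g_0-m)]\big|.$$

Let $\mathcal S$ be the union of the sets $\mathcal S_\Theta$ over the menu. The first stage knows $\mathcal S$, and $\log|\mathcal S|\le K+2H_\Theta$. We give three choices of $(o,m)$.

**Choice 1: the DR rule.** Take $o_i=\hat\pi(W_i)/(1-\hat\pi(W_i))$, and put $\delta_\pi=(\pi-\hat\pi)/(1-\hat\pi)$ for $\pi\in\Pi$. Given the first two parts and all covariates, the $\rho_i$ are independent with means $\delta_{\pi_0}(W_i)$. For any $m$ determined by those variables, (4) gives

$$\mathbb E\,\mathrm{Rem}\lesssim\sqrt{H_\Theta/n}+\mathbb E\max_{h\in\mathcal S_\Theta}\big|\mathbb E_N[h\,\delta_{\pi_0}(g_0-m)]\big|.\tag{9}$$

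With $m_i=\hat g(W_i)$ we obtain the pseudo-outcomes (1). By Cauchy–Schwarz and (8), the last term is $O(\sqrt{H_gH_\pi}/n)$.

**Choice 2: balance the trend class.** Take $m_i=\hat g(W_i)$, and let $o\in[1/3,3]^N$ minimize

$$\Gamma(o)=\max_{h\in\mathcal S,\ g\in\mathcal G}\frac{|\mathbb E_N[h\rho(g-\hat g)]|}{\|g-\hat g\|_N}.$$

The true odds are feasible, and they make the $\rho_i$ centered given the covariates. So (4) gives $\mathbb E\min_o\Gamma(o)^2\lesssim(H_g+K+H_\Theta)/n$. Since $\mathrm{Rem}\le\Gamma(o)\|g_0-\hat g\|_N$, Cauchy–Schwarz and (8) yield

$$\mathbb E\,\mathrm{Rem}\lesssim\frac1n\sqrt{H_g(H_g+K+H_\Theta)}.$$

**Choice 3: balance the propensity class.** Take $o$ as in Choice 1. Put $\widetilde Y=(1-D)Y/(1-\hat\pi(W))$. Its conditional mean given $W$ and the first part is $\tilde g=g_0(1-\delta_{\pi_0})$, and $|\tilde g|\le3$. With $\|f\|_*^2=\mathbb E_N[f^2]+\mathbb E'_N[f^2]$, let $m\in[-3,3]^N$ minimize

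$$\Gamma(m)=\max_{h\in\mathcal S,\ \pi\in\Pi}\frac{\big|\mathbb E_N[h\delta_\pi m]-\mathbb E'_N[h\delta_\pi\widetilde Y]\big|}{\|\delta_\pi\|_*}.$$

This $m$ uses only the covariates of the third part, so (9) applies. At the feasible point $m=\tilde g$, the difference in the numerator equals

$$(\mathbb E_N-\mathbb E'_N)[h\delta_\pi\tilde g]+\mathbb E'_N[h\delta_\pi(\tilde g-\widetilde Y)].$$

For the first summand, swap the $i$-th covariate vectors of the two parts according to independent fair coins. This preserves their joint law and $\|\cdot\|_*$. It turns the summand into an average of random signs whose coefficient vector has norm at most $3\sqrt2\|\delta_\pi\|_*$. The second summand is centered given the covariates. Applying (4) to each gives

$$\mathbb E\,\Gamma(\tilde g)^2\lesssim(H_\pi+K+H_\Theta)/n.$$

Since $\Gamma(m)\le\Gamma(\tilde g)$ and $g_0-\tilde g=g_0\delta_{\pi_0}$, every $h\in\mathcal S$ satisfies

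$$\big|\mathbb E_N[h\delta_{\pi_0}(g_0-m)]\big|\le\|\delta_{\pi_0}\|_N^2+2\,\Gamma(\tilde g)\|\delta_{\pi_0}\|_*.$$

By (8), the right side has mean $O\big(\sqrt{H_\pi(H_\pi+K+H_\Theta)}/n\big)$.

Use the best of the three choices. Since $H\le n$, we have $\sqrt{HH_\Theta}/n\le\sqrt{H_\Theta/n}$, and (2) follows. ∎

### A.3. Proof of Theorem 4.2

We use repeatedly that $vh\in\mathcal H_d$ whenever $h\in\mathcal H_d$ and $v$ is a scalar function with $|v|\le1$.

**Part 1.** Given $\hat g$, the DR pseudo-outcomes are i.i.d., and

$$\mathbb E[\widehat Yh\mid\hat g]-\psi_P(h)=\eta\,P(D=0)\,\mathbb E_0[\hat o\,v\,h\,(g_0-\hat g)].$$

Since $\hat ovh/3\in\mathcal H_d$, its mean squared norm is at most $9\Psi_d$. The law of $W$ under $P$ has bounded density with respect to its law under $P_0$. So the trace of the conditional covariance of $\mathbb E_n[\widehat Yh]$ is

$$\lesssim\frac1n\,\mathbb E_0\big[\|h\|^2\big(1+(\hat g-g_0)^2\big)\big].$$

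This has mean at most $d/n+\Psi_d$. ∎

**Part 2.** Replace $\mathcal A$ by its average over all orderings of the units. The new rule is permutation equivariant, and by Jensen's inequality its risk is no larger. In particular, $\widehat Y_1$ is symmetric in $O_2,\dots,O_n$.

**Step 1: the estimator.** Let $Q\in\mathcal N(P_0)$ be the placebo law with propensity $\hat\pi$ and with $Y=0$ for all treated units. We can sample from $Q$ without knowing $P_0$, as follows.

Accept a control $(W,Y)$ with probability $1/(4(1-\hat\pi(W)))\in[1/3,1]$. If it is accepted, output $(W,1,0)$ with probability $\hat\pi(W)$, and $(W,0,Y)$ otherwise. From $12n$ controls we obtain at least $2n$ outputs, except with probability at most $e^{-n/2}$ by Chernoff's bound.

On the exceptional event put $\hat g=0$, which contributes $O(d/n)$ to $\Psi_d$. From now on we condition on its complement. The first $2n$ outputs $O_1,\dots,O_{2n}$ are then i.i.d. from $Q$. Define

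$$\hat g(w)=-\binom{2n}{n-1}^{-1}\sum_{I\subset[2n],\ |I|=n-1}\widehat Y_1\big((w,1,0),\,O_I\big).$$

Assume $R=R_d(\mathcal A;P_0)$ is finite, and fix $h\in\mathcal H_d$. Let $\mu=Q(D=1,\,W\in\cdot)$. Its density with respect to the control covariate law lies in $[1/12,9/4]$. For a sample of size $n$, put

$$G_i=D_i\widehat Y_i\,h(W_i),\qquad T=\frac1n\sum_iG_i,\qquad b=\int hg_0\,d\mu.$$

**Step 2: two inequalities under the placebo law.** We claim that

$$\eta^2\,\mathbb E_Q\|T+b\|^2\le R\qquad\text{and}\qquad\frac1n\,\mathbb E_Q\|G_1\|^2\le\frac43R.\tag{10}$$

Since $\mu$ is atomless, some measurable map $\tau$ into $[0,1)$ carries its normalization to Lebesgue measure. Divide $[0,1)$ into $J$ equal intervals and draw independent uniform signs $\xi_1,\dots,\xi_J$. Put $u(w)=\xi_j$ if $\tau(w)$ is in the left half of interval $j$, and $u(w)=-\xi_j$ if it is in the right half.

Then $\int u\,d\mu=0$. Hence $1+\eta Du(W)$ is the density with respect to $Q$ of a law $P_u\in\mathcal N(P_0)$. We evaluate $\mathcal A$ at the law $P_u$ and the query $uh$, so the same signs appear in both. The target is

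$$\psi_{P_u}(uh)=-\eta b-\int uhg_0\,d\mu.$$

The last integral has mean squared norm at most $\sup\|h\|^2/J$ over the signs. By the triangle inequality,

$$\Big(\mathbb E_\xi\mathbb E_{P_u}\big\|\mathbb E_n[\widehat Yuh]+\eta b\big\|^2\Big)^{1/2}\le\sqrt R+\sup\|h\|/\sqrt J.\tag{11}$$

Let $E_J$ be the event that $\tau(W_1),\dots,\tau(W_n)$ lie in distinct intervals. The joint density of the signs and the sample is $\prod_i(1+\eta D_iu(W_i))$. Hence, on $E_J$, the marginal law of the sample agrees with $Q^n$. Given the sample, the $u(W_i)$ are then independent signs with means $\eta D_i$, while the $\widehat Y_i$ are fixed. Splitting into conditional mean and variance, the expectation in (11) is at least

$$\mathbb E_Q\Big[\mathbf 1_{E_J}\Big(\eta^2\|T+b\|^2+\frac{1-\eta^2}{n^2}\sum_i\|G_i\|^2\Big)\Big].$$

As $J\to\infty$ along powers of two, $\mathbf 1_{E_J}$ increases to one almost surely. Monotone convergence, equivariance and $\eta\le1/2$ give (10).

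**Step 3: the second term of $\Psi_d$.** By Jensen's inequality and (10),

$$\frac1n\,\mathbb E\int\|h\|^2\hat g^2\,d\mu\le\frac1n\,\mathbb E_Q\|G_1\|^2\le\frac43R.$$

Since $|g_0|\le1$ and $\mathbb E_0\|h\|^2\le d$, the second term of $\Psi_d$ is $O(R+d/n)$.

**Step 4: the first term of $\Psi_d$.** Let $\mathbb E_{(i)}$ integrate out $O_i$ under $Q$. For a symmetric function of $n$ observations, let $\mathsf{Av}$ denote its average over all $n$-element subsets of the $2n$ placebo units. By the definition of $\hat g$,

$$\int h\hat g\,d\mu=-\mathsf{Av}\Big(\frac1n\sum_i\mathbb E_{(i)}G_i\Big).$$

Therefore

$$\int h(\hat g-g_0)\,d\mu=-\mathsf{Av}(T+b)+\mathsf{Av}(\Lambda),\qquad\Lambda=\frac1n\sum_i\big(G_i-\mathbb E_{(i)}G_i\big).\tag{12}$$

Jensen's inequality and (10) give $\eta^2\,\mathbb E\|\mathsf{Av}(T+b)\|^2\le R$.

The averaging over subsets is needed to control $\Lambda$. Write $G_i=\sum_{I\subset[n]}G_{i,I}$ for the orthogonal Hoeffding decomposition. The $I$-component of $\Lambda$ is $\Lambda_I=n^{-1}\sum_{i\in I}G_{i,I}$, so

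$$\mathbb E\|\Lambda_I\|^2\le\frac{|I|}{n^2}\sum_{i=1}^n\mathbb E\|G_{i,I}\|^2.$$

The function $\Lambda$ is symmetric. By Hoeffding's variance formula for U-statistics, $\mathsf{Av}$ multiplies the second moment of its degree-$j$ part by $\binom nj/\binom{2n}j\le2^{-j}$. Since $j2^{-j}\le1/2$,

$$\mathbb E\|\mathsf{Av}(\Lambda)\|^2\le\sum_I2^{-|I|}\,\mathbb E\|\Lambda_I\|^2\le\frac1{2n^2}\sum_i\mathbb E\|G_i\|^2\le\frac23R.$$

Thus (12) gives $\eta^2\,\mathbb E\|\int h(\hat g-g_0)\,d\mu\|^2\le3R$ for every $h\in\mathcal H_d$. Apply this to $\frac1{12}(dP_0/d\mu)\,h\in\mathcal H_d$, where the derivative is that of the covariate laws. The first term of $\Psi_d$ is then $O(R)$. ∎

### A.4. Proof of Corollary 5.1

In this subsection $N=12n$.

**Part 1.** If $M<N$, the term $d/n$ already suffices, so assume $M\ge N$. For a trend estimator, put

$$\mathsf B^2=\sup_{\mathcal P}\|\mathbb E\hat g-g_0\|^2,\qquad\mathsf V=\sup_{\mathcal P}\mathbb E\|\hat g-g_0\|^2.$$

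By Theorem 4.2 and (3), it is enough to show that $\mathsf V\ge M/(64N)$ or $\mathsf B^2\gtrsim n^{-1/2}$. We use a change of measure of the kind studied by Derumigny & Schmidt-Hieber (2023). Suppose $\mathsf V<M/(64N)$.

Let $a=1/(2\sqrt N)$ and $s=\lfloor\sqrt N\rfloor$. For $A\subset[M]$ with $|A|\le s$, let $P_A\in\mathcal P$ have $Y\in\{\pm1\}$ and trend $a\sum_{k\in A}f_k$. This trend is bounded by $1/2$. Let $\hat\beta_k=\mathbb E_0[\hat gf_k]$.

Take $|A|=s-1$ and $k\notin A$. Then $\chi^2(P_{A\cup\{k\}}\,\|\,P_A)\le4a^2/3$. So the likelihood ratio of $N$ observations has second moment at most $e^{1/3}\le2$, and

$$\mathbb E_{A\cup\{k\}}\hat\beta_k\le\big(2\,\mathbb E_A\hat\beta_k^2\big)^{1/2}.$$

Bessel's inequality gives $\sum_{k\notin A}\mathbb E_A\hat\beta_k^2\le\mathsf V$. As $s\le M/2$, the average of the left side over all pairs $(A,k)$ is at most $2\sqrt{\mathsf V/M}\le a/2$. Hence some $s$-element set $A'$ satisfies

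$$\frac1s\sum_{k\in A'}\big(a-\mathbb E_{A'}\hat\beta_k\big)\ge\frac a2.$$

By the Bessel and Cauchy–Schwarz inequalities, $\mathsf B^2\ge sa^2/4\gtrsim n^{-1/2}$.

**Part 2.** Let $\tilde\beta_k=\mathbb E_N[f_kY]$. The estimator $\hat g=\sum_k\tilde\beta_kf_k$ is unbiased, and its variance at each point is at most $M/N$. Each coordinate of $\mathbb E_0[h\hat g]$ is a sample average of $Y$ times the projection of that coordinate of $h$ on the features. Its variance is therefore at most $1/N$. Thus $\Psi_d\lesssim d/n+dM/n^2$.

Alternatively, let $\hat\beta$ be the Euclidean projection of $\tilde\beta$ onto the unit $\ell_1$ ball. Then

$$\|\hat\beta-\beta\|_2^2\le\langle\tilde\beta-\beta,\hat\beta-\beta\rangle\le2\|\tilde\beta-\beta\|_\infty,$$

and the right side has mean $O(\sqrt{\log(2M)/n})$. The resulting $\hat g$ is bounded by one, so $\Psi_d\lesssim d/n+\eta^2\sqrt{\log(2M)/n}$. Apply Part 1 of Theorem 4.2 to the better of the two estimators.

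**Part 3.** Work one coordinate at a time, so that $h$ is scalar. For $\alpha\in\mathbb R^n$, put $\rho_i=D_ih(W_i)-(1-D_i)\alpha_i$. Choose $\alpha$ to minimize

$$\Gamma(\alpha)=\max_k(\mathbb E_n[\rho f_k])^2+\frac1n\mathbb E_n[\alpha^2],$$

and output $\mathbb E_n[\rho Y]$. The error is

$$(\mathbb E_n-\mathbb E)[Dh(Y-g_0)]-\mathbb E_n[(1-D)\alpha(Y-g_0)]+\mathbb E_n[\rho g_0].$$

Since $\alpha$ does not use the outcomes and $\|\beta\|_1\le1$, its mean square is $O(1/n+\mathbb E\min_\alpha\Gamma(\alpha))$. At $\alpha=h\pi_0/(1-\pi_0)$, each $\rho_i$ is $h(W_i)$ times a bounded variable that is centered given the covariates. So (4) gives $\mathbb E\,\Gamma(\alpha)\lesssim\log(2M)/n$. Summing over the $d$ coordinates completes the proof. ∎
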